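# Identification and Minimax Estimation in Two-Sample Mendelian Randomization with Heterogeneous Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample Mendelian randomization can be biased when the exposure and the outcome are studied in different populations. The existing model-free correction requires the exposure to be measured in the outcome cohort, and it does not cover correlated pleiotropy. We show that differences among several exposure cohorts can overcome both limitations. Suppose that one unknown polygenic score is a valid instrument and has the same effect on the exposure in all cohorts. Every individual variant may be invalid, and the causal effect may vary between individuals. The average causal effect is then identified if and only if the outcome associations are a linear combination of the cohorts' exposure associations, and it equals the sum of the coefficients. With $d$ hidden environments or heritable confounders, $d+1$ cohorts in general position suffice, and $d$ generically do not. Our main theorem gives the minimax rate, including an exact logarithmic factor, for $p$ possibly weak variants and $3\le K\le p$ cohorts, with no rank or eigenvalue-gap condition. For well-spread coefficients, uniformly consistent estimation is possible exactly when $\kappa^2pK\to\infty$, where $\kappa$ is the per-variant strength of the unknown score. We also construct a finite-sample confidence interval whose length adapts to the cohorts at hand.

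## 1 Introduction

Mendelian randomization (MR) uses single-nucleotide polymorphisms (SNPs) as instrumental variables (IVs) for an exposure. In the two-sample design, one genome-wide association study (GWAS) supplies the SNP–exposure associations and another supplies the SNP–outcome associations. The appeal of the design is that no cohort has to measure both traits. Its weakness is that genetic effects must carry over from one cohort to the other.

Tang, He and Yang (2026) show that they often do not. They find significant differences in the genetic associations with body mass index across cohorts, and point to gene–environment interaction as a cause. Their MR-Wald estimator repairs the analysis with a third set of statistics, the SNP–exposure associations in the outcome cohort itself.

Three difficulties remain. First, those statistics are missing in the studies that most need a two-sample design. Second, if the environments that modify genetic effects also modify the causal effect, the Wald ratio of a SNP is not the average causal effect, even within one cohort. Third, SNPs may act through heritable confounders. Tang et al. leave this case, known as correlated pleiotropy (Morrison et al., 2020), as an open problem.

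We address the three together. When a hidden pathway has different strengths in different cohorts, its genetic signature appears in the contrasts between their exposure GWAS, and it can be projected out. This amounts to writing the outcome GWAS as a linear combination of several exposure GWAS, which we call a *synthetic cohort*, and adding up the coefficients.

The statistical difficulty is that GWAS of one trait are noisy and nearly collinear. The individual coefficients need not be identified, and a pathway too faint to detect can still cause bias. Our contributions are: (i) a necessary and sufficient condition for identification; (ii) the minimax rate of estimation, up to an absolute constant; and (iii) a locally optimal error bound and a finite-sample confidence interval.

### 1.1 Prior works and our contribution

Zhao et al. (2019) allow the distribution of the instruments to differ between samples, with the structural equations held fixed. Tang et al. (2026) and Wang et al. (2026) allow different structural equations, but need the exposure in the target population. Hartwig et al. (2026) identify the average causal effect when its modifiers are uncorrelated with those of each SNP's effect. We impose this condition on a single unknown score.

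Variation across environments has been used against invalid instruments before. Spiller et al. (2019) use an observed interaction as the instrument, whereas we use the component that does not interact. Huang et al. (2026) learn an exogenous component of the genotype from individual-level data in several environments. Yao and Yin (2026) use proxies to pass from local to population effects. Our method needs only summary statistics, with the outcome recorded in one cohort.

The algebra of our identification formula is that of synthetic controls and proximal inference (Abadie et al., 2010; Miao et al., 2018). The estimation problem is an errors-in-variables regression. The guarantees of Agarwal et al. (2020), and those of Wu et al. (2024) for multivariable MR, require the relevant singular values to stand out from the noise. Hirshberg (2021) obtains upper bounds of fourth-root type without that requirement. To our knowledge, the matching bounds in Theorem 2 are new.

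Our estimator combines the complex-noise correction of Stefanski (1989) with a classical polynomial acceleration (Engl et al., 1996). Logarithmic gains from polynomial approximation are familiar in functional estimation (Cai and Low, 2011). The tridiagonal chain in our lower bound is modeled on hard instances for first-order optimization (Nesterov, 2004). The interval follows the bias-aware principle of Armstrong and Kolesár (2018).

### 1.2 Organization

Section 2 gives the model and the identification theorem. Section 3 introduces the estimator and proves its optimality. Section 4 specializes the results to hidden environments and heritable confounders, and Section 5 discusses limitations. All proofs are in the supporting materials.

## 2 Preliminary

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the vector of ones in $\mathbb R^K$. The column space and pseudoinverse of $M$ are $\operatorname{col}(M)$ and $M^+$. The transpose $M^\top$ never involves complex conjugation, and $M+z$ means $M+zI$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

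### 2.2 MR with summary statistics from several cohorts

Cohort $0$ provides the outcome GWAS, and cohorts $1,\dots,K$ provide exposure GWAS. Within each cohort the genotypes $Z=(Z_1,\dots,Z_p)^\top$ are mutually independent, and

$$
X=g^\top Z+\epsilon_x,\qquad Y=\beta X+\alpha^\top Z+\epsilon_y. \tag{1}
$$

The genetic effects $g$, the direct effects $\alpha$ and the causal effect $\beta$ are specific to the individual. The vector $(g,\alpha,\beta,\epsilon_x,\epsilon_y)$ is independent of $Z$ and has finite fourth moments. Its law is otherwise arbitrary and may depend on the cohort.

Let $\mathbb E_k$ denote expectation in cohort $k$. The target is $\beta_0=\mathbb E_0\beta$. Marginal regression on each SNP gives the population coefficients

$$
\gamma^{(k)}=\mathbb E_kg,\qquad \Gamma=\beta_0\gamma^{(0)}+\operatorname{Cov}_0(\beta,g)+\mathbb E_0\alpha .
$$

We collect the exposure coefficients in the $p\times K$ matrix $A=(\gamma^{(1)},\dots,\gamma^{(K)})$ and put $G=A^\top A$. No estimate of $\gamma^{(0)}$ is assumed to be available.

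### 2.3 Heterogeneity model

- **A1. (One portable score.)** There is an unknown $w\in\mathbb R^p$ such that $w^\top\gamma^{(k)}=1$ for $k=0,\dots,K$, $\ w^\top\mathbb E_0\alpha=0$, and $\operatorname{Cov}_0(\beta,w^\top g)=0$.
- **A2. (Observed summary statistics.)** We observe $\widehat A=A+E$ and $\widehat\Gamma=\Gamma+\xi$. The matrix $E$ is centered Gaussian with known covariance $\operatorname{Cov}(\operatorname{vec}E)\preceq\sigma^2I$. The vector $\xi$ has mean zero and $\operatorname{Cov}(\xi)\preceq\sigma^2I$.
- **A3. (Dependency.)** The errors $E$ and $\xi$ are independent.

Conventional two-sample MR imposes the conditions of A1, after rescaling, on every relevant SNP. Here they are imposed on one linear combination $w^\top Z$. They imply

$$
A^\top w=\mathbf 1,\qquad w^\top\Gamma=\beta_0. \tag{2}
$$

Condition A2 allows unequal standard errors and known overlap among the exposure cohorts. The law of $\xi$ may be unknown, so $\xi$ can include balanced pleiotropy. Condition A3 reflects the use of a separate outcome sample.

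### 2.4 Identification

**Theorem 1 (Identification).** *Suppose that A1 holds.*

a. *If $\Gamma\in\operatorname{col}(A)$, then $\beta_0=\mathbf 1^\top c$ for every solution $c$ of $Ac=\Gamma$.*

b. *If $\Gamma\notin\operatorname{col}(A)$, then for every $b\in\mathbb R$ there is a model satisfying A1 with the same $(A,\Gamma)$ and with average causal effect $b$.*

The condition $\Gamma\in\operatorname{col}(A)$ involves only estimable quantities. Neither $w$ nor $c$ has to be unique.

## 3 Mendelian randomization with a synthetic cohort

By Theorem 1, an identified effect equals $\mathbf 1^\top G^+A^\top\Gamma$. We replace the inverse by the entire function

$$
\Phi_t(x)=\int_0^te^{-sx}\,ds=\frac{1-e^{-tx}}{x}.
$$

Simulate a copy $E^*$ of $E$, independent of the data, and define

$$
\widetilde A=\widehat A+iE^*,\qquad \widehat\beta(t)=\operatorname{Re}\big\{\mathbf 1^\top\Phi_t(\widetilde A^\top\widetilde A)\,\widetilde A^\top\widehat\Gamma\big\}.
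$$

For the values of $t$ used below, the imaginary noise removes the measurement-error bias exactly. Only the regularization bias remains, and we reduce it by combining several values of $t$. For an integer $m\ge1$, define $a_1,\dots,a_m$ by

$$
\sum_{j=1}^ma_j\cos^{2j}\phi=\cos^2\phi\,\frac{\sin\{(2m-1)\phi\}}{(2m-1)\sin\phi}. \tag{3}
$$

The *synthetic-cohort estimator* is

$$
\widehat\beta_{m,\lambda}=\sum_{j=1}^ma_j\,\widehat\beta(j/\lambda).
$$

Averaging over repeated draws of $E^*$ can only lower its mean squared error.

### 3.1 Theoretical guarantees

We now quantify (2) and the condition in Theorem 1(a), and allow both to be approximate.

**Assumption 1.** For $\kappa>0$, $B\ge1$ and $\varepsilon\ge0$, let $\mathcal P(\kappa,B,\varepsilon)$ be the set of $(A,\Gamma,\beta_0)$ for which some $A_0$, $w$ and $c$ satisfy the following.

- **B1. (Strength of the score.)** $A_0^\top w=\mathbf 1$ and $\|w\|^{-2}\ge p\sigma^2\kappa$.
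- **B2. (Size of the coefficients.)** $\Gamma=A_0c$, $\ \beta_0=\mathbf 1^\top c$, and $\|c\|\le B/\sqrt K$.
- **B3. (Residual heterogeneity.)** $\|A-A_0\|\le\varepsilon\sigma\sqrt{p\kappa}$.

If all cohorts share one vector $\gamma$, then B1 holds with the usual average IV strength $\kappa=\|\gamma\|^2/(p\sigma^2)$. In B2, a bounded $B$ describes coefficients spread over the cohorts, while $B\asymp\sqrt K$ lets a few cohorts carry all the weight. Condition B3 admits further differences with no structure. For independent Gaussian deviations, $\varepsilon$ is of the order of their standard deviation divided by the typical portable effect $\sigma\sqrt\kappa$.

The rank of $A$ is unrestricted, and its nonzero singular values may be arbitrarily small. Throughout, $C_0=10^5$; we have not tried to optimize constants.

**Theorem 2 (Minimax rate).** *Suppose that A2–A3 hold and $3\le K\le p$. Put $B_*=\min(B,\sqrt K)$ and*

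$$
r=\frac{B}{(\kappa^2pK)^{1/4}\,(1+\log B_*)}+\frac{B\varepsilon}{\sqrt K}. \tag{4}
$$

a. ***Upper bound.*** *Let $m=1+\lfloor(\log B_*)/10\rfloor$ and $\lambda=\sigma^2\max\{C_0\sqrt{pK},\,(2m-1)^2\varepsilon^2p\kappa\}$. Then*

$$
\sup_{\mathcal P(\kappa,B,\varepsilon)}\mathbb E(\widehat\beta_{m,\lambda}-\beta_0)^2\lesssim r^2 .
$$

b. ***Lower bound.*** *Let the entries of $E$ and $\xi$ be independent $\mathcal N(0,\sigma^2)$. There is an absolute constant $c_0>0$ such that every estimator $\check\beta$ satisfies*

$$
\sup_{\mathcal P(\kappa,B,\varepsilon)}\Pr\{|\check\beta-\beta_0|\ge c_0\min(1,r)\}\ge1/4 .
$$

Uniformly consistent estimation is therefore possible if and only if $r\to0$. Two cases with $\varepsilon=0$ illustrate the threshold.

For bounded $B$, it is $\kappa^2pK\to\infty$. With $K$ fixed, this has the form of the condition $\kappa^2p\to\infty$ used by Ye et al. (2021) and Tang et al. (2026), and of the many-instrument threshold of Mikusheva and Sun (2022). Thus the missing exposure, the invalid SNPs and the varying causal effects leave the threshold unchanged, provided strength is measured on the portable score.

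For $B=\sqrt K$, the threshold is $\kappa^2p(\log K)^4/K\to\infty$, and the logarithm cannot be improved.

### 3.2 Adaptation and confidence intervals

The fourth-root rate in (4) is caused by pathways near the limit of detection. Other configurations are easier, and their difficulty is measured by

$$
V(A)=\sigma^2\,\mathbf 1^\top(G+p\sigma^2)\big(G+\sigma^2\sqrt{pK}\big)^{-2}\mathbf 1 .
$$

For inference, let $\widehat G=\widehat A^\top\widehat A-\mathbb E(E^\top E)$ and fix $q>2$. Let $\widehat u$ be the shortest minimizer over $\mathbb R^K$ of the convex function

$$
\mathcal H(u)=q\sigma(1+B)\|\widehat Au\|+3q^2\sigma^2B\sqrt p\,\|u\|+BK^{-1/2}\|\widehat Gu-\mathbf 1\| .
$$

**Theorem 3 (Local optimality and inference).** *Suppose that A1–A3 hold, $K\le p$, and $\Gamma=Ac$ with $\|c\|\le B/\sqrt K$ and $B\ge1$.*

a. ***Adaptation.*** *With $\lambda=C_0\sigma^2\sqrt{pK}$, we have $\mathbb E(\widehat\beta_{1,\lambda}-\beta_0)^2\lesssim B^2V(A)$.*

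b. ***Coverage.*** *The interval $\widehat u^\top\widehat A^\top\widehat\Gamma\pm\mathcal H(\widehat u)$ contains $\beta_0$ with probability at least $1-4/q^2$. Moreover, $\mathbb E\mathcal H(\widehat u)\lesssim q^2B\,V(A)^{1/2}$.*

c. ***Local lower bound.*** *Let the errors be as in Theorem 2(b), and suppose that $\delta=10\sqrt{K/p}\le1/2$. Consider the triples $(A^\circ,A^\circ c^\circ,\mathbf 1^\top c^\circ)$ with*

$$
(1-\delta)G\preceq A^{\circ\top}A^\circ\preceq(1+\delta)G,\qquad\|c^\circ\|\le K^{-1/2}.
$$

*All of them satisfy $V(A^\circ)\lesssim V(A)$. For every estimator, at one of them the error is at least $V(A)^{1/2}/4$ with probability at least $1/4$.*

For bounded $B$, the estimator in (a) is thus rate-optimal near every configuration of cohorts. It uses no knowledge of $\kappa$, $B$ or the rank of $A$.

If the cohorts are identical, then $V(A)\le(p\kappa)^{-1}+(pK\kappa^2)^{-1}$. This is the order of the variance of the debiased inverse-variance weighted (IVW) estimator of Ye et al. (2021) on the pooled exposure data. Our estimator therefore loses only a constant factor when there is no heterogeneity.

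**Remark 1 (Further summary statistics).** The proofs of the upper bounds remain valid when $\mathbf 1$ is replaced by any known vector. A GWAS on which the score has no effect can therefore be added to $A$, with corresponding entry $0$. One example is a negative-control trait. Another is the difference between the outcome GWAS of two cohorts in which the score is valid and the average effects agree. Such columns can enlarge $\operatorname{col}(A)$ and restore identification. This shows how further outcome statistics improve robustness, a question raised by Tang et al. (2026).

Known overlap with the outcome sample is also allowed. If $\varepsilon=0$ and $\xi-E\vartheta$ is independent of $E$ for a known $\vartheta\in\mathbb R^K$, the results apply to $\widehat\Gamma-\widehat A\vartheta$, with $c-\vartheta$ in place of $c$.

## 4 Pleiotropy and effect modification

We now give a structural model that implies A1, and count the cohorts needed.

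- **P1. (Hidden pathways.)** In (1), $g=\mu+\Lambda h$ and $\alpha=\Lambda h'$. The unknown matrix $(\mu,\Lambda)\in\mathbb R^{p\times(d+1)}$ has full column rank and is shared by the cohorts. The unobserved vectors $h,h'\in\mathbb R^d$ are specific to the individual and may depend arbitrarily on $\beta$.

For gene–environment interaction, $h$ is a vector of unmeasured environments and $\Lambda$ holds the interaction coefficients. For correlated pleiotropy, let $U=\Lambda^\top Z+\epsilon_u$ be heritable confounders, with effect $h$ on the exposure and effect $h'$ on the outcome. Both mechanisms may operate together and may involve every SNP.

Define

$$
\theta=\begin{pmatrix}\beta_0\\ \mathbb E_0(\beta h+h')\end{pmatrix},\qquad\Pi=\begin{pmatrix}1&\cdots&1\\ \mathbb E_1h&\cdots&\mathbb E_Kh\end{pmatrix},
$$

and let $\mu_\perp$ be the component of $\mu$ orthogonal to $\operatorname{col}(\Lambda)$.

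**Theorem 4 (Number of cohorts).** *Model P1 implies A1.*

a. *If $\Pi$ has rank $d+1$, then $\beta_0$ is identified. Conditions B1–B3 hold with*

$$
\varepsilon=0,\qquad\kappa=\frac{\|\mu_\perp\|^2}{p\sigma^2},\qquad B^2=\max\{1,\ \theta^\top(\Pi\Pi^\top/K)^{-1}\theta\}.
$$

b. *Suppose that $\Pi$ has smaller rank, as it must when $K\le d$. Unless $\theta$ lies in the proper subspace $\operatorname{col}(\Pi)$, every value of $\beta_0$ is compatible with $(A,\Gamma)$ under P1, even if $d$ is known.*

Neither $\kappa$ nor $B$ depends on the magnitude of $\Lambda$. Theorem 2 therefore applies whether or not the pathways can be detected.

**Example.** Let $d=1$, with $\mu$ and $\Lambda$ orthogonal and of equal length, and let all standard errors be equal. Take $\beta\equiv1$, $h'\equiv-3$, and $h=1,2,3$ in cohorts $0,1,2$. Then $\Gamma=\mu-2\Lambda$. Without sampling error, IVW returns $-3/5$ or $-1/2$, depending on the exposure cohort used. MR-Wald, given $\gamma^{(0)}$ as well, returns $-1$ or $-5/4$. All four answers have the wrong sign. In contrast, $\Gamma=5\gamma^{(1)}-4\gamma^{(2)}$, and the coefficients sum to the true effect $1$.

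## 5 Discussion

Several heterogeneous exposure GWAS can identify an average causal effect that a perfectly matched one cannot. Theorems 1 and 4 say when this happens, and Theorems 2 and 3 say how precisely the effect can be estimated.

Condition A1 is substantive. It fails if all genetic effects are multiplied by a cohort-specific factor. An unknown factor in the outcome cohort cannot be distinguished from a change in $\beta_0$ without further data. MR-Wald handles this case, and unknown sample overlap, by using an estimate of $\gamma^{(0)}$. Neither set of assumptions contains the other.

A confounder whose effect on the exposure is the same in all cohorts is not removed, by Theorem 4(b). Sparse outlying pleiotropic effects are also not covered. Our constants are conservative, and we have not evaluated the methods on simulated or real data.

---

# Supporting materials

## S.1 Proofs of the identification results

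### S.1.1 Proof of Theorem 1

If $Ac=\Gamma$, then (2) gives $\beta_0=w^\top Ac=\mathbf 1^\top c$.

Otherwise, let $\Gamma_\perp\ne0$ be the component of $\Gamma$ orthogonal to $\operatorname{col}(A)$. The vector $w'=w+(b-\beta_0)\Gamma_\perp/\|\Gamma_\perp\|^2$ satisfies $A^\top w'=\mathbf 1$ and $w'^\top\Gamma=b$. Take $g\equiv\gamma^{(k)}$ in cohort $k\ge1$. In cohort $0$, take

$$
g\equiv\gamma^{(1)},\qquad\beta\equiv b,\qquad\alpha\equiv\Gamma-b\gamma^{(1)}. \tag{S1}
$$

This model has coefficients $(A,\Gamma)$ and satisfies A1 with $w'$. ∎

The same construction shows that every triple satisfying (2) arises from a model satisfying A1.

### S.1.2 Proof of Theorem 4

The vector $w=\mu_\perp/\|\mu_\perp\|^2$ gives $w^\top g=1$ and $w^\top\alpha=0$ for every individual, so A1 holds. Moreover, $A=(\mu,\Lambda)\Pi$ and $\Gamma=(\mu,\Lambda)\theta$. Part (a) follows on taking $c=\Pi^\top(\Pi\Pi^\top)^{-1}\theta$.

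In part (b), $A$ has rank $d'\le d$ and $\Gamma\notin\operatorname{col}(A)$. The contrasts $\gamma^{(k)}-\gamma^{(1)}$ span a space of dimension $d'-1$, because $w$ annihilates them but not $\gamma^{(1)}$. Fix $b$. Take a basis of this space together with $\Gamma-b\gamma^{(1)}$. These $d'$ vectors and $\gamma^{(1)}$ are linearly independent. Extend the $d'$ vectors to a matrix $\Lambda'$ with $d$ columns such that $(\gamma^{(1)},\Lambda')$ has full column rank. Model (S1) then satisfies P1 with $(\gamma^{(1)},\Lambda')$ in place of $(\mu,\Lambda)$. ∎

## S.2 Proofs of the upper bounds

From now on we rescale so that $\sigma=1$, and write

$$
\omega=(p\kappa)^{-1/2},\qquad C_B=B/\sqrt K,\qquad\eta=\varepsilon/\omega .
$$

We use three standard facts.

- **(F1)** The norm of a standard Gaussian $n\times k$ matrix has mean at most $\sqrt n+\sqrt k$ and variance at most $1$. For $n\ge k$, its singular values lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). By Jensen's inequality, the resulting bounds on the first two moments of the norm hold for any centered Gaussian matrix with covariance $\preceq I$.
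- **(F2)** The unit sphere of $\mathbb R^k$ has a $t$-net with at most $(1+2/t)^k$ points. Also, $\|M\|\le2\max x^\top My$, where $x$ and $y$ range over $1/4$-nets.
- **(F3)** A smooth function $f$ of a Gaussian vector with covariance $\preceq I$ satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

### S.2.1 Three lemmas

Let $P$ be the orthogonal projection onto $\operatorname{col}(A,\Gamma)$. We treat two cases together:

$$
\text{complex: }N=E+iE^*,\ \ F=N^\top N;\qquad\text{real: }N=E,\ \ F=E^\top E-\mathbb E(E^\top E).
$$

In either case, define

$$
T=\frac{\|F\|}{\sqrt{pK}}+\frac{\|PN\|^2}{K}+\frac{\|N\|^2}{p},\qquad\rho=1+\frac T{1000}.
$$

**Lemma S1.** *For $1\le j\le K$, we have $\mathbb Ee^{2j\rho}\le e^{4j}$.*

*Proof.* For unit vectors $x,y$ and $s^2\le1/2$, conditioning on $E$ gives

$$
\mathbb E\exp\{s(Ex)^\top(E^*y)\}\le(1-s^2)^{-p/2}\le e^{ps^2}.
$$

Also, $\mathbb E\exp\{(x^\top Ey)^2/4\}\le\sqrt2$. Summing over the nets in (F2), we obtain

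$$
\mathbb Ee^{\frac13\sqrt{K/p}\,\|E^\top E^*\|}\le81^Ke^{4K/9},\qquad\mathbb Ee^{\|PE\|^2/16}\le9^{2K+1}\sqrt2,\qquad\mathbb Ee^{\|E\|^2/16}\le e^{7p}.
$$

The first two bounds are at most $e^{7K}$. By Jensen's inequality, so is $\mathbb E\exp\{(K/p)\|E\|^2/16\}$.

The matrices $E_\pm=(E\pm E^*)/\sqrt2$ are independent copies of $E$. In the complex case,

$$
F=E_+^\top E_-+E_-^\top E_++i(E^\top E^*+E^{*\top}E),
$$

so $\|F\|\le2\|E_+^\top E_-\|+2\|E^\top E^*\|$. Further, $\|N\|^2\le2\|E\|^2+2\|E^*\|^2$, and likewise for $PN$. Thus $KT$ is at most a combination of six variables with exponential moments at most $e^{7K}$. The weights sum to $12+64+64=140$, so convexity gives $\mathbb Ee^{KT/140}\le e^{7K}$.

The real pair $(N,F)$ is the conditional expectation of the complex pair given $E$. Since $T$ is convex in $(N,F)$, the same bound holds in the real case. Finally, Jensen's inequality gives $\mathbb Ee^{jT/500}\le e^{980j/500}\le e^{2j}$. ∎

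Fix $\lambda\ge C_0\sqrt{pK}$, and put $\ell=\rho\lambda$ and

$$
V_\lambda=\mathbf 1^\top(G+\lambda)^{-1}\mathbf 1+p\|(G+\lambda)^{-1}\mathbf 1\|^2 .
$$

Since $K\le p$, we have $V_\lambda\le2V(A)$. The definition of $\rho$ implies

$$
\|F\|\le\ell/100,\qquad\|PN\|^2\le\ell/100,\qquad\|PN\|\le\ell/\sqrt p,\qquad\|N\|^2\lesssim\rho p. \tag{S2}
$$

Let $D=A^\top N+N^\top A+F$ and $\widetilde G=G+D$. This matrix is $\widetilde A^\top\widetilde A$ in the complex case and $\widehat G$ in the real case.

**Lemma S2.** *Let $z=\ell+xe^{i\phi}$ with $x\ge0$ and $|\phi|\le2\pi/3$. Put $L=\ell+x$ and $S=(G+L)^{1/2}$. Then $R=(\widetilde G+z)^{-1}$ exists and $\|SRS\|\le4$. The vector $u=R\mathbf 1$ satisfies*

$$
\|Su\|\le4V_\lambda^{1/2},\qquad\|u\|\lesssim(V_\lambda/p)^{1/2},\qquad\|(A+N)u\|\lesssim(\rho V_\lambda)^{1/2}.
$$

*Proof.* For $y\ge0$ we have $|y+z|\ge(y+L)/2$. Hence all singular values of $S^{-1}(G+z)S^{-1}$ are at least $1/2$. Since $A=PA$ and $\|AS^{-1}\|\le1$, (S2) gives

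$$
\|S^{-1}DS^{-1}\|\le2\|PN\|/\sqrt L+\|F\|/L\le1/4 .
$$

This proves invertibility and $\|SRS\|\le4$. It follows that $\|Au\|\le\|Su\|\le4\|S^{-1}\mathbf 1\|\le4V_\lambda^{1/2}$.

Next, write $u=(G+z)^{-1}(\mathbf 1-Du)$. We have $\|(G+z)^{-1}A^\top\|\le L^{-1/2}$ and $\|(G+z)^{-1}\|\le2/L$. Bounding the three terms of $D$ by (S2),

$$
\|u\|\le2(V_\lambda/p)^{1/2}+\tfrac1{10}\|u\|+2p^{-1/2}\|Au\|+\tfrac1{50}\|u\| .
$$

This gives the bound on $\|u\|$. The last bound follows from $\|(A+N)u\|\le\|Au\|+\|N\|\|u\|$. ∎

**Lemma S3.** *Suppose that $\Gamma=Ac+\Gamma_1$, with $\|c\|\le C_B$ and $\|\Gamma_1\|\le C_B\sqrt\lambda$. For $t=j/\lambda$ with $1\le j\le K$,*

$$
\mathbb E\widehat\beta(t)=\mathbf 1^\top\Phi_t(G)A^\top\Gamma,\qquad\operatorname{Var}\widehat\beta(t)\lesssim e^{4j}(1+C_B^2)V_\lambda .
$$

*Proof.* We are in the complex case. Put $\widetilde w=\widetilde A\Phi_t(\widetilde G)\mathbf 1$ and $f(N)=\Gamma^\top\widetilde w$. Then $\widehat\beta(t)=\operatorname{Re}f(N)+\xi^\top\operatorname{Re}\widetilde w$.

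Let $\mathcal C$ be the contour $\{\ell+xe^{\pm2\pi i/3}:x\ge0\}$, oriented upward. By Lemma S2, the origin and the spectrum of $-\widetilde G$ lie strictly to its left. The residue theorem and the bound $|z|\ge\ell/2$ give

$$
\Phi_t(\widetilde G)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{tz}}z(\widetilde G+z)^{-1}dz,\qquad\int_{\mathcal C}\Big|\frac{e^{tz}}z\Big|\,|dz|\le\frac{8e^{j\rho}}{j\rho}. \tag{S3}
$$

Hence $\|\widetilde w\|\lesssim e^{j\rho}V_\lambda^{1/2}$. By A2, A3 and Lemma S1, the term $\xi^\top\operatorname{Re}\widetilde w$ has mean zero and variance $\lesssim e^{4j}V_\lambda$. The same bound on $\|\widetilde w\|$ shows that $f(N)$ is integrable.

The function $f$ is entire, and $e^{i\phi}N$ has the same law as $N$ for every $\phi$. By the mean value property,

$$
\mathbb Ef(N)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}f(e^{i\phi}N)\,d\phi=f(0).
$$

This proves the formula for the mean.

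For the variance we differentiate under the integral in (S3), holding the contour fixed near the given $N$. Let $f_z=\Gamma^\top\widetilde AR\mathbf 1$ and $b=R\widetilde A^\top\Gamma$. Since $R$ is symmetric,

$$
df_z=(\Gamma-\widetilde Ab)^\top(dN)\,u-(\widetilde Au)^\top(dN)\,b .
$$

We have $b-c=R\{\widetilde A^\top\Gamma_1-(A^\top N+F)c-zc\}$, with $P\Gamma_1=\Gamma_1$ and $|z|\le L$. Lemma S2 and (S2) therefore give $\|S(b-c)\|\lesssim C_B\sqrt L$. It follows that $\|b\|\lesssim C_B$ and

$$
\|\Gamma-\widetilde Ab\|\le\|\Gamma_1\|+\|A(b-c)\|+\|N\|\|b\|\lesssim C_B(\sqrt L+\sqrt{\rho p}).
$$

Since $\sqrt L\|u\|\le\|Su\|$, Lemma S2 yields $\|\nabla f_z\|_F\lesssim C_B(\rho V_\lambda)^{1/2}$ on $\mathcal C$. By (S3), $\|\nabla f\|_F\lesssim C_Be^{j\rho}V_\lambda^{1/2}$. The gradient of $\operatorname{Re}f$ with respect to $(E,E^*)$ has the same norm as $\nabla f$. Now (F3) and Lemma S1 finish the proof. ∎

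### S.2.2 Proof of Theorem 2(a)

*The filter.* Let $n=2m-1$, $s_0=\sqrt\lambda/n$, and $\psi(s)=\sum_ja_je^{-js^2/\lambda}$. The ratio $\sin(n\phi)/\sin\phi$ is the Chebyshev polynomial $U_{2m-2}(\cos\phi)$. The recursion $U_{k+1}(x)=2xU_k(x)-U_{k-1}(x)$ gives $\sum_j|a_j|\le9^m$. Letting $\phi\to0$ in (3) gives $\sum_ja_j=1$.

We claim that, for $s>0$,

$$
s|\psi(s)|\le s_0,\qquad0\le1-\psi(s)\le\min(2,\,s^2/s_0^2). \tag{S4}
$$

Put $x=s^2/\lambda$ and $\cos^2\phi=e^{-x}$. By (3), $s^2\psi(s)^2\le s_0^2\,xe^{-2x}/(1-e^{-x})\le s_0^2$. Next,

$$
\frac{\sin(n\phi)}{n\sin\phi}=\frac1n\sum_{|k|<m}\cos(2k\phi).
$$

This quantity lies in $[-1,1]$ and is at least $1-2(m-1)^2\sin^2\phi$. Hence $|\psi|\le1$ and $1-\psi(s)\le\{1+2(m-1)^2\}\sin^2\phi\le n^2x$. This proves (S4).

*Bias.* Write $\Delta=A-A_0$, so that $\|\Delta\|\le\eta\le s_0$. Lemma S3 applies with $\Gamma_1=-\Delta c$, because $m\le K$.

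Let $A^\sharp=\sum_ja_j\Phi_{j/\lambda}(G)A^\top$. This matrix is obtained from $A^\top$ by replacing each nonzero singular value $s$ with $\{1-\psi(s)\}/s$. By (S4),

$$
\|AA^\sharp A-A\|\le s_0,\qquad\|AA^\sharp\|\le2,\qquad\|A^\sharp A\|\le2,\qquad\|A^\sharp\|\le2/s_0 .
$$

By B1 and B2, the bias is $w^\top(A_0A^\sharp A_0-A_0)c$. Expanding $A_0=A-\Delta$ bounds its absolute value by

$$
\omega C_B(s_0+5\eta+2\eta^2/s_0)\le8\omega C_Bs_0 .
$$

Since $s_0=\max\{\sqrt{C_0}(pK)^{1/4}/n,\ \eta\}$ and $n\asymp1+\log B_*$, this is $\lesssim r$.

*Variance.* From $\mathbf 1=(A-\Delta)^\top w$ we get $\|(G+\lambda)^{-1/2}\mathbf 1\|\le2\omega$. Thus

$$
V_\lambda\le4\omega^2(1+p/\lambda)\le8(\kappa^2pK)^{-1/2}.
$$

We also have $9^me^{2m}\lesssim B_*^{1/2}$ and $1+C_B\le2B/B_*$. By Lemma S3 and Minkowski's inequality, the standard deviation is at most an absolute constant times

$$
9^me^{2m}(1+C_B)V_\lambda^{1/2}\lesssim BB_*^{-1/2}(\kappa^2pK)^{-1/4}\lesssim r .\qquad∎
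$$

### S.2.3 Proof of Theorem 3(a) and (b)

Let $\lambda=C_0\sqrt{pK}$. By Lemma S3, the variance of $\widehat\beta_{1,\lambda}$ is $\lesssim B^2V_\lambda$. Its bias has absolute value

$$
|\mathbf 1^\top e^{-G/\lambda}c|\le C_B\lambda\|(G+\lambda)^{-1}\mathbf 1\|\le C_0BV_\lambda^{1/2}.
$$

This proves (a).

For (b) we use the real case. For every $u$,

$$
u^\top\widehat A^\top\widehat\Gamma-\beta_0=(\widehat Au)^\top\xi+(\widehat Gu-\mathbf 1)^\top c-(Au)^\top PEc-u^\top Fc. \tag{S5}
$$

Here $P$ has rank at most $K$. Hence $\mathbb E\|PEc\|^2\le B^2$, and $\mathbb E\|PE\|^2\le5K$ by (F1). If $x,y\in\mathbb R^p$ are centered and jointly Gaussian, each with covariance $\preceq I$, Wick's formula gives $\operatorname{Var}(x^\top y)\le2p$. Applying this to each coordinate of $Fc$ gives $\mathbb E\|Fc\|^2\le2pB^2$.

The vector $\widehat u$ is a function of $\widehat A$, which is independent of $\xi$. By Markov's inequality, the following hold together with probability at least $1-4/q^2$:

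$$
|(\widehat A\widehat u)^\top\xi|\le q\|\widehat A\widehat u\|,\quad\|PEc\|\le qB,\quad\|PE\|\le q\sqrt{5K},\quad\|Fc\|\le qB\sqrt{2p}.
$$

On this event, $\|A\widehat u\|\le\|\widehat A\widehat u\|+q\sqrt{5K}\|\widehat u\|$. Since $q^2\sqrt{5K}+q\sqrt{2p}\le3q^2\sqrt p$, the absolute value of (S5) at $\widehat u$ is at most $\mathcal H(\widehat u)$.

For the length, take $u=(\widehat G+\ell)^{-1}\mathbf 1$, so that $\widehat Gu-\mathbf 1=-\ell u$. Lemma S2 gives $\mathcal H(\widehat u)\le\mathcal H(u)\lesssim q^2B\rho V_\lambda^{1/2}$. Finally, $\mathbb E\rho\le2$ by Lemma S1. ∎

## S.3 Proofs of the lower bounds

### S.3.1 Proof of Theorem 2(b)

Write $r=r_1+r_2$ for the two terms in (4). It suffices to treat them separately.

For any $b_1\in(0,\sqrt K]$, there are orthonormal $f_0,f_1\in\mathbb R^K$ and a number $b_0$ with $\mathbf 1=b_0f_0+b_1f_1$. In both constructions, the first row of $A_0$ is $(2b_0/\omega)f_0^\top$ and the first entry of $w$ is $\omega/2$. They contribute $b_0f_0$ to $A_0^\top w$. The remaining rows and the vector $c$ lie in $f_0^\perp$.

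**The term $r_2$.** Let $\varepsilon>0$ and $b_1=\min(\varepsilon/2,\sqrt K)$. For $s=\pm1$, let the second row of $A_0$ be $s\eta f_1^\top$, and let all later rows vanish. Let $A$ keep only the first row. Take $c=sC_Bf_1$ and $w=(\omega/2,\,sb_1/\eta,\,0,\dots,0)^\top$.

Conditions B1–B3 hold, and $(A,\Gamma)$ does not depend on $s$. However, $\beta_0=s\min(r_2/2,B)$. For one of the two signs, any estimator has error at least $\min(r_2/2,1)$ with probability at least $1/2$.

**The term $r_1$.** We take $A=A_0$. Increasing $\kappa$ shrinks $\mathcal P(\kappa,B,0)$, so we may assume $r_1\le1$. We link the known direction $f_1$ to the outcome through a chain of $m$ hidden directions. This reduces $|\beta_0|$ by a factor of order $m$, while the information about its sign decays geometrically in $m$.

*Step 1: the chain.* In this proof, put

$$
p'=p-1,\qquad K'=K-2,\qquad m=1+\lfloor\log B_*\rfloor,\qquad\tau=\delta_0\sqrt{K/p}.
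$$

Since $B_*\le\sqrt K$, either $m=1$ or $m\le K'/2$. In both cases $m\le p'/2$. Step 2 produces absolute constants $M,C_1\ge1$ that do not depend on $\delta_0$, and we set $\delta_0=\min\{1/(8M^2),\,1/(1200C_1)\}$.

Let $J$ be the symmetric tridiagonal matrix, indexed by $0,\dots,m$, defined by

$$
x^\top Jx=\sum_{k=0}^{m-1}(x_k-x_{k+1})^2+x_m^2 .
$$

Then $\|J\|\le4$, $(J^{-1})_{00}=m+1$, and $J\mathbf 1_{m+1}$ is the last coordinate vector.

Identify $f_0^\perp$ with $\mathbb Rf_1\oplus\mathbb R^{K'}$. Consider matrices $W=(sf_1,v_1,\dots,v_m)$ with $s=\pm1$ and $v_k\in\mathbb R^{K'}$. Let $\mathcal W$ be the set of those whose singular values lie in $[1/M,M]$. For $W\in\mathcal W$, define on $f_0^\perp$

$$
\Theta=\tau WJW^\top,\qquad\Sigma=(I-\Theta)^{-1}-I,\qquad c=\zeta W(W^\top W)^{-1}\mathbf 1_{m+1},\qquad\zeta=\frac{C_B}{M\sqrt{m+1}}.
$$

Then $\|\Theta\|\le\frac12\sqrt{K/p}$, $\|c\|\le C_B$, and $\beta_0=\mathbf 1^\top c=sb_1\zeta$. Draw the last $p'$ rows of $A$ independently from $\mathcal N(0,\Sigma)$, call this block $A'$, and set $\Gamma=Ac$.

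We check B1. The matrices $\Sigma\succeq\Theta$ have the same range $\operatorname{col}(W)$, of dimension $m+1$. Therefore

$$
f_1^\top\Sigma^+f_1\le f_1^\top\Theta^+f_1=(m+1)/\tau .
$$

The shortest solution of $A'^\top w'=b_1f_1$ has $\|w'\|^2=b_1^2f_1^\top(A'^\top A')^+f_1$. On $\operatorname{col}(W)$, the matrix $A'^\top A'$ is Wishart with $p'$ degrees of freedom. Thus $f_1^\top\Sigma^+f_1/f_1^\top(A'^\top A')^+f_1$ has the $\chi^2_{p'-m}$ law (Muirhead, 1982, Theorem 3.2.12). Since $p'-m\ge p/3$, this ratio exceeds $c_1p$ with probability at least $0.99$, for an absolute $c_1\in(0,1)$. Choose

$$
b_1=\frac\omega2\sqrt{\frac{c_1\tau p}{m+1}} .
$$

The assumption $r_1\le1$ gives $b_1\le\sqrt{K(1+\log B_*)}/B\le\sqrt K$, so this choice is permitted. With probability at least $0.99$ we have $\|w'\|\le\omega/2$, and the parameter then lies in $\mathcal P(\kappa,B,0)$. Moreover,

$$
|\beta_0|=b_1\zeta\asymp\frac{\omega C_B(pK)^{1/4}}{m+1}\asymp r_1. \tag{S6}
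$$

The first row of the data and the column $\widehat Af_0$ have a fixed law and are independent of everything else. Denote the remaining data by $(\widehat A',\widehat\Gamma')$.

Given $W$, the rows of $\widehat A'$ are independent $\mathcal N\{0,(I-\Theta)^{-1}\}$. Given $(W,\widehat A')$, the matrix $A'$ has mean $\widehat A'\Theta$ and independent Gaussian rows with covariance $\Theta$. Since $\Theta c=\tau\zeta v_m$ and $c^\top\Theta c=\tau\zeta^2$,

$$
\widehat\Gamma'\mid(W,\widehat A')\sim\mathcal N\big\{\tau\zeta\widehat A'v_m,\ (1+\tau\zeta^2)I\big\}. \tag{S7}
$$

*Step 2: a prior with a nearly Gaussian posterior.* Let $H=\widehat A'^\top\widehat A'-p'I$, and let $\mathcal A$ be the event $\|H\|\le C_1\sqrt{pK}$. With respect to counting measure for $s$ and Lebesgue measure for the other variables, consider the unnormalized density

$$
\exp\Big\{-\frac{K'}2\sum_{k=1}^m\|v_k\|^2-\frac12\|\widehat A'\|_F^2+\frac\tau2\operatorname{tr}(JW^\top HW)\Big\}. \tag{S8}
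$$

Let $\mathbb P$ be its normalized restriction to $\{W\in\mathcal W\}$, and $\mathbb Q$ its normalized restriction to $\mathcal A$. Under both laws, generate $\widehat\Gamma'$ by (S7).

Under $\mathbb P$, the law of $\widehat A'$ given $W$ is exactly that of Step 1. Thus $\mathbb P$ describes our experiment under some prior on $\mathcal W$. The row covariance is within $\sqrt{K/p}$ of $I$ in operator norm. By (F1), $\mathbb P(\mathcal A)\ge0.99$ for an absolute constant $C_1$.

Under $\mathbb Q$, condition on $(s,\widehat A')$. Let $J'$ be $J$ without row and column $0$, let $H'$ be the compression of $H$ to $\mathbb R^{K'}$, and put $\mathcal T=(\tau/K')J'\otimes H'$. Let $v_*$ be the projection of $-(\tau/K')Hf_1$ onto $\mathbb R^{K'}$. On $\mathcal A$,

$$
\max(\|\mathcal T\|,\|v_*\|)\le4\delta_0C_1K/K'\le1/100 .
$$

Completing the square in (S8) shows that $\mathbb Q$ is well defined and that

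$$
(v_1,\dots,v_m)\mid(s,\widehat A')\sim\mathcal N\big\{s(I-\mathcal T)^{-1}(v_*,0,\dots,0),\ (I-\mathcal T)^{-1}/K'\big\}. \tag{S9}
$$

We next show that $\mathbb Q(W\in\mathcal W)\ge0.99$ for an absolute $M$. The singular values of $W$ are $1$ and those of the $K'\times m$ matrix $\Psi=(v_1,\dots,v_m)$. In (S9), the mean has norm at most $1$, and the covariance lies between $I/(2K')$ and $2I/K'$. By (F1), $\mathbb E\|\Psi\|\le4$, so $\|\Psi\|\le800$ with probability at least $0.995$.

For a unit vector $x$, the density of $\Psi x$ is at most $(K'/\pi)^{K'/2}$. Hence $\mathbb Q(\|\Psi x\|\le2t)\le(5t)^{K'}$. For $t<1$, take a union bound over a $t/800$-net of the unit sphere in $\mathbb R^m$. Two points suffice when $m=1$, and otherwise $m\le K'/2$. The probability that $\|\Psi\|\le800$ and that $\Psi$ has a singular value below $t$ is then at most

$$
\max\{2(5t)^{K'},\ (60000\,t)^{K'/2}\}.
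$$

This is below $0.005$ for a small absolute $t$, which proves the claim.

Finally, $\mathbb P(\cdot\mid\mathcal A)=\mathbb Q(\cdot\mid W\in\mathcal W)$ by construction. The total variation distance between $\mathbb P$ and $\mathbb Q$ is therefore at most $0.02$.

*Step 3: the sign cannot be recovered.* The density (S8) is invariant under $W\mapsto-W$. Under $\mathbb Q$, the sign $s$ is therefore uniform and independent of $\widehat A'$.

Because $\mathcal T$ is block tridiagonal, the $(m,1)$ block of $\mathcal T^k$ vanishes for $k<m-1$. Expanding the inverse in (S9) gives

$$
v_m\mid(s,\widehat A')\sim\mathcal N(s\bar v,\Omega),\qquad\|\bar v\|\le2\cdot100^{-m},\qquad\Omega\succeq I/(2K'),
$$

where $\bar v$ and $\Omega$ depend only on $\widehat A'$.

We bound in two ways the Kullback–Leibler divergence between the laws of $\widehat\Gamma'$ given $(s=1,\widehat A')$ and given $(s=-1,\widehat A')$. By (S7) and the data processing inequality, it is at most the corresponding divergence for $v_m$, which is at most $4K\|\bar v\|^2$.

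Alternatively, the two laws are Gaussian with means $\pm\tau\zeta\widehat A'\bar v$ and a common covariance $\succeq I$. On $\mathcal A$ we have $\tau^2\|\widehat A'\|^2\le\delta_0^2(1+C_1)K\le K$. The divergence is thus at most $2K\zeta^2\|\bar v\|^2\le2B^2\|\bar v\|^2$.

Since $B_*\le e^m$, the smaller of the two bounds is at most

$$
4B_*^2\|\bar v\|^2\le16(e/100)^{2m}<0.012 .
$$

By Pinsker's inequality, any guess of $s$ is wrong with probability at least $0.46$ under $\mathbb Q$, and hence at least $0.44$ under $\mathbb P$. An estimator with error below $b_1\zeta$ reveals $s$. The parameter falls outside the class with probability at most $0.01$. At some point of the class, therefore, the error is at least $b_1\zeta$ with probability at least $0.43$. Together with (S6), this completes the proof. ∎

### S.3.2 Proof of Theorem 3(c)

Write $V=V(A)$, $\lambda_*=\sqrt{pK}$ and $G^\circ=A^{\circ\top}A^\circ$. The matrices $G^\circ$ and $G$ have the same range, which contains $\mathbf 1$. Hence every triple in the statement satisfies (2) for some $w$.

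We first compare $V(A^\circ)$ with $V$. Let $u=(G+\lambda_*)^{-1}\mathbf 1$ and $u^\circ=(G^\circ+\lambda_*)^{-1}\mathbf 1$, so that $V=u^\top(G+p)u$. Since $G^\circ\succeq G/2$ and $\lambda_*\le p$,

$$
u^{\circ\top}G^\circ u^\circ\le\mathbf 1^\top u^\circ\le2\,\mathbf 1^\top u\le2V .
$$

Write $G^\circ-G=G^{1/2}\Xi G^{1/2}$ with $\|\Xi\|\le\delta$. Then $u^\circ-u=-(G^\circ+\lambda_*)^{-1}G^{1/2}\Xi G^{1/2}u$, and so

$$
p\|u^\circ-u\|^2\le2p\delta^2V/\lambda_*\le200V .
$$

Together these give $V(A^\circ)\lesssim V$.

For the lower bound, draw the rows of $A^\circ$ independently from $\mathcal N(0,G/p)$. By (F1) with $t=3\sqrt K$, the required bounds on $G^\circ$ hold with probability at least $0.97$. With an independent uniform sign $s$, put

$$
c^\circ=\frac{s}{4\sqrt V}(G+p)(G+\lambda_*)^{-2}\mathbf 1 .
$$

Then $\mathbf 1^\top c^\circ=s\sqrt V/4$. The function $(x+p)/(x+\lambda_*)^2$ is at most $1/K$ for $x\ge0$, so $\|c^\circ\|^2\le1/(16K)$.

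The law of $\widehat A$ does not depend on $s$. Given $\widehat A$ and $s$, the vector $\widehat\Gamma$ is Gaussian with mean $\widehat AG(G+p)^{-1}c^\circ$. Its covariance is $\succeq I$ and does not depend on $s$. Since $\mathbb E\widehat A^\top\widehat A=G+p$, the Kullback–Leibler divergence between the two signs is at most

$$
2c^{\circ\top}G(G+p)^{-1}Gc^\circ\le1/8 .
$$

By Pinsker's inequality, any guess of $s$ is wrong with probability at least $3/8$. Subtracting $0.03$ for the draws outside the stated set proves the claim. ∎
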